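\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem*}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Injectivity of Gabor Phase Retrieval\\ with Four Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase retrieval asks whether a signal is determined by the magnitudes of its frame coefficients. Salanevich proved that, for every $C>3$, all signals in $\C^M$ are determined by $CM(1+3\beta(M,C))$ such magnitudes taken with respect to a multi-window Gabor frame, where $\beta(M,C)=O(\log M)$ is the least size of a set with small Fourier bias. We give a short, self-contained proof of this theorem, which also lowers the count to $4M$. It uses only polynomial interpolation and a comparison of leading coefficients, and the primary window may be any vector without zero entries. In a separate section, we show that the original count is also attained by the original polarization windows.
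\end{abstract}

\section{Introduction}\label{sec:intro}

Detectors in diffraction imaging and ptychography record the intensity of a wave and lose its phase. In finite dimensions, such an experiment is modelled by a spanning family $\Phi=\{\varphi_j\}_{j=1}^N\subset\C^M$, called a \emph{frame}, and by the map
\[
\mathcal{A}_\Phi(x)=\{|\langle x,\varphi_j\rangle|^2\}_{j=1}^N .
\]
The frame is \emph{phase retrievable} if $\mathcal{A}_\Phi(x)=\mathcal{A}_\Phi(y)$ forces $y=\theta x$ with $|\theta|=1$. The experiment usually dictates that $\Phi$ consist of shifted and modulated copies of a few fixed vectors. This leads to the following question.
\begin{center}
\emph{How few such measurements determine every signal,\\ and how simply can this be proved?}
\end{center}

\begin{definition}
For $(k,\ell)\in\Z_M\times\Z_M$, the \emph{time-frequency shift} $\pi(k,\ell)$ acts on $\C^M$ by
\[
(\pi(k,\ell)g)(m)=e^{2\pi i\ell m/M}g(m-k).
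\]
A finite family of \emph{windows} $G\subset\C^M$ and an index set $\Lambda\subset\Z_M\times\Z_M$ generate the system $(G,\Lambda)=\{\pi(\lambda)g\}_{\lambda\in\Lambda,\,g\in G}$. It is a \emph{multi-window Gabor frame} when it spans $\C^M$. For a single window we write $(g,\Lambda)$.
\end{definition}

Injectivity criteria for one window and all $M^2$ shifts were found in \cite{BF}, and criteria for several windows, in terms of supports, in \cite{LCHSS}. Four windows are used in \cite{PYB} to recover all signals outside a hyperplane. Salanevich \cite{S} recovers every signal from $CM(1+3\beta(M,C))=O(M\log M)$ measurements, with $\beta$ as in \eqref{eq:beta} below. Her proof develops the polarization method of \cite{ABFM,BCM,PS}. It needs the existence of full-spark Gabor frames \cite{LPW,Mal}, a spectral gap computation, a connectivity lemma for expander graphs, and the propagation of phases through a large component.

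\subsection{Main contribution}

We prove the Main Theorem of \cite{S}, in the following stronger form, without any of these tools.

\begin{maintheorem*}
For every $M$, there is a phase retrievable multi-window Gabor frame in $\C^M$ with four windows and $4M$ vectors. In particular, for every $C>3$, $CM(1+3\beta(M,C))$ multi-window Gabor measurements suffice for phase retrieval on $\C^M$.
\end{maintheorem*}

The index set matters here, since every frame is a multi-window Gabor frame with $\Lambda=\{(0,0)\}$. Our construction works for all the index sets $T\times\Z_M$ and all the primary windows used for this theorem in \cite{S}. Only the auxiliary windows change. They are chosen so that the measurements are values of $|f|^2$ on two concentric circles, where $f$ is a polynomial encoding the signal.

Sampling the modulus of a polynomial is an established idea. Bodmann and Hammen \cite{BH1}, building on Jaming \cite{J}, interpolate $|f|^2$ on two intersecting circles. Philipp \cite{Ph} samples $|f|$ and $|f'|$ on the unit circle; see also \cite[Proposition~3.2]{JR}. Uniqueness from two concentric circles is due to Pohl, Li and Boche \cite{PLB} and was extended by Perez \cite{Pe}. The statement of our Lemma~\ref{lem:circles} is therefore not new: it follows from \cite[Lemma~3.1]{Pe} and interpolation. Philipp's theorem could also be converted into four windows in the way we describe.

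Our contribution is the passage to Gabor windows, together with a shorter proof of the lemma. Perez follows the multiplicities of zeros under repeated reflection in the circles, and Philipp has to resolve a sign ambiguity. We start from the same reflection identities as Perez, but read off from them one linear equation for $f$, whose nonzero solutions all have the same degree. This equation is a difference analogue of recovering $f$ from $|f|^2$ and $f'\bar f$ \cite{BH1,JR}. Recovery through a kernel computation appears, for other measurements, in \cite{BH2}.

\subsection{Notation and definitions}

We use the following conventions.
\begin{itemize}
\item $\langle x,y\rangle=\sum_{m\in\Z_M}x(m)\overline{y(m)}$;
\item $\zeta=e^{\pi i/M}$ and $\omega=\zeta^2$;
\item $\mathbf{1}_P$ is the indicator of $P\subset\Z_M$, and $\mathbf{P}(P)=|P|/M$.
\end{itemize}

\begin{definition}
The \emph{Fourier bias} of $P\subset\Z_M$ is
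\[
\|P\|_u=\max_{j\in\Z_M\setminus\{0\}}\Big|\frac1M\sum_{p\in P}\omega^{jp}\Big|,
\]
read as $0$ if $M=1$. As in \cite{S}, for $C>3$ we put
\begin{equation}\label{eq:beta}
\beta(M,C)=\min_{P\neq\emptyset}\Big\{|P|:\|P\|_u\le\frac{C-3}{C-1}\,\mathbf{P}(P)\Big\}.
\end{equation}
\end{definition}

The set $P=\Z_M$ is admissible in \eqref{eq:beta}, so $1\le\beta(M,C)\le M$.

\medskip

Section~\ref{sec:four} contains the whole proof of the Main Theorem. Section~\ref{sec:polar} is an independent supplement on the particular windows of \cite{S}, and Section~\ref{sec:discussion} lists some remaining questions.

\section{Phase retrievable Gabor frames with four windows}\label{sec:four}

Fix a number $r>1$ and a \emph{primary} window $g\in\C^M$. We add three \emph{auxiliary} windows by multiplying $g$ with geometric sequences:
\begin{equation}\label{eq:windows}
\begin{gathered}
G=\{g_1,\ g_\zeta,\ g_r,\ g_{r\zeta}\},\quad\text{where}\\
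g_s(m)=\bar s^{\,m}g(m),\qquad m=0,\dots,M-1 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:circles}
Choose $2d-1$ distinct points on each of the circles $|w|=1$ and $|w|=r$. Two polynomials of degree less than $d$ whose moduli agree at these points differ by a unimodular constant factor.
\end{lemma}

\begin{proof}
Let $f$ have degree less than $d$. So does the polynomial $f^*(z)=z^{d-1}\overline{f(1/\bar z)}$, and hence
\[
A(z)=f(z)f^*(z),\qquad B(z)=f(r^2z)f^*(z)
\]
have degree at most $2d-2$. At $z=1/\bar w=w/|w|^2$ we have
\[
z^{d-1}|f(w)|^2=
\begin{cases}
A(z)&\text{if }|w|=1,\\
B(z)&\text{if }|w|=r.
\end{cases}
\]
Thus the given moduli determine $A$ and $B$ by interpolation. If $A=0$, then $f=0$. Otherwise $f$ is a nonzero solution of the linear equation
\begin{equation}\label{eq:linear}
A(z)\,u(r^2z)=B(z)\,u(z)
\end{equation}
in an unknown polynomial $u$.

For any nonzero solution $u$, the number $r^{2\deg u}$ equals the leading coefficient of $B$ divided by that of $A$. So all nonzero solutions have the same degree. Two linearly independent solutions would have a nonzero combination of smaller degree, so every solution is a multiple of $f$.

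A polynomial $h$ with the same data as $f$ has the same $A$ and $B$, and therefore solves \eqref{eq:linear}. Hence $h=\theta f$, and $A=hh^*=|\theta|^2A$ gives $|\theta|=1$.
\end{proof}

\begin{theorem}\label{thm:four}
Let $g\in\C^M$ have no zero entries, let $G$ be given by \eqref{eq:windows}, and let $T\subset\Z_M$ be nonempty. Then $(G,T\times\Z_M)$ is a phase retrievable frame.
\end{theorem}

\begin{proof}
Fix $k\in T$ and associate with $x\in\C^M$ the polynomial
\[
f_x(z)=\sum_{m=0}^{M-1}x(m+k)\overline{g(m)}\,z^m .
\]
The map $x\mapsto f_x$ is linear and injective, and by definition
\begin{equation}\label{eq:evaluation}
\langle x,\pi(k,\ell)g_s\rangle=\omega^{-k\ell}f_x(s\omega^{-\ell}).
\end{equation}
For $s\in\{1,\zeta\}$ and $\ell\in\Z_M$, the points $s\omega^{-\ell}$ are the $2M$ solutions of $w^{2M}=1$. For $s\in\{r,r\zeta\}$, they are the same points multiplied by $r$. By Lemma~\ref{lem:circles} with $d=M$, the measurements determine $f_x$, and so $x$, up to a unimodular factor. In particular, only $x=0$ is orthogonal to the whole system, which is therefore a frame.
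\end{proof}

For $|T|=1$ this frame has $4M$ vectors, and $4M<CM(1+3\beta(M,C))$ because $\beta(M,C)\ge1$. This completes the proof of the Main Theorem. If one prescribes $|T|=C$, as in \cite{S}, the frame has $4CM$ vectors, which is still within the bound.

\begin{remark}
The proof is a reconstruction procedure: interpolate $A$ and $B$, solve the linear system \eqref{eq:linear}, and normalize the solution so that $uu^*=A$. The choice $r=2^{1/M}$ keeps all ratios $|g_s(m)/g(m)|$ between $1$ and $2$.
\end{remark}

\begin{remark}
Every phase retrievable frame in $\C^M$ has at least $4M-2\alpha-3$ vectors, where $\alpha$ is the number of ones in the binary expansion of $M-1$ \cite{HMW}. The count $4M$ is therefore optimal up to an additive $O(\log M)$.
\end{remark}

The same argument handles a generic lower-dimensional subspace, with a count that depends only on its dimension.

\begin{corollary}
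Let $1\le d\le M$, $g=\mathbf{1}_{\{0,\dots,d-1\}}$, and $\Lambda=\{0\}\times F$ with $|F|=d$. Let $G$ be given by \eqref{eq:windows}. If the first $d$ rows of $W\in\C^{M\times d}$ are linearly independent, then the $4d$ measurements $\mathcal{A}_{(G,\Lambda)}$ are injective, up to a unimodular factor, on the range of $W$.
\end{corollary}

\begin{proof}
Now $f_x(z)=\sum_{m=0}^{d-1}x(m)z^m$, and $x\mapsto f_x$ is injective on the range of $W$. By \eqref{eq:evaluation}, we know $|f_x|$ at $2d$ points of each circle, so Lemma~\ref{lem:circles} applies.
\end{proof}

Some subspaces have to be excluded when $4d<M$, since a nonzero signal is then orthogonal to all the measurement vectors.

\section{Phase retrieval with polarization windows}\label{sec:polar}

This section is not needed for the Main Theorem. It concerns the auxiliary windows of \cite{S}, which for $Q,P\subset\Z_M$ and $\eta=e^{2\pi i/3}$ are
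\[
G'=\{g+\eta^t\pi(q,p)g:\ q\in Q,\ p\in P,\ t=0,1,2\}.
\]
The choice $|T|=C$, $Q=T-T$ made there produces $CM(1+3|T-T|\,\beta(M,C))$ vectors. We show that a single $q$ is enough, which removes the factor $|T-T|$. The argument follows the polarization and expansion method of \cite{ABFM,BCM,S}. The additional observation is that two rows of the time-frequency plane suffice.

Recall that a frame in $\C^M$ is \emph{full spark} if any $M$ of its vectors are linearly independent. For almost every $g$, the frame $(g,\Z_M\times\Z_M)$ is full spark \cite{LPW,Mal}.

\begin{theorem}\label{thm:polar}
Let $C>3$, $c=\frac{C-3}{C-1}$, and $\Lambda=T\times\Z_M$ with $|T|\ge C-1$. Assume that $(g,\Lambda)$ is full spark, that $Q$ contains a nonzero $q\in T-T$, and that $P\ne\emptyset$ satisfies $\|P\|_u\le c\,\mathbf{P}(P)$. Then $(\{g\}\cup G',\Lambda)$ is phase retrievable.
\end{theorem}

\begin{proof}
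Suppose that $x$ and $y$ have the same measurements, but $y\neq\theta x$ whenever $|\theta|=1$. Then $x\ne0$, since $(g,\Lambda)$ spans $\C^M$. Write $a_\lambda=\langle x,\pi(\lambda)g\rangle$ and $b_\lambda=\langle y,\pi(\lambda)g\rangle$ for all $\lambda\in\Z_M\times\Z_M$.

The operator $\pi(\lambda)\pi(\nu)$ is a unimodular multiple of $\pi(\lambda+\nu)$. So for $\lambda\in\Lambda$, $p\in P$ and $\mu=\lambda+(q,p)$, the measurements include $|a_\lambda|^2$ and the three numbers $|a_\lambda+\gamma\eta^{-t}a_\mu|^2$, where $\gamma$ is unimodular and independent of $x$ and $t$. Averaging these over $t$, first as they stand and then multiplied by $\eta^t$, gives $|a_\lambda|^2+|a_\mu|^2$ and $\gamma\overline{a_\lambda}a_\mu$. Therefore
\begin{equation}\label{eq:polar}
|a_\lambda|=|b_\lambda|,\qquad |a_\mu|=|b_\mu|,\qquad
\overline{a_\lambda}a_\mu=\overline{b_\lambda}b_\mu .
\end{equation}

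The same composition rule shows that $(g,\Lambda+\nu)$ is full spark for every $\nu$. Hence $a$ has fewer than $M$ zeros on each of $\Lambda$ and $\Lambda+(q,0)$. By averaging, there is $k\in T$ such that the set $Z$ of zeros of $a$ in $V=\{k,k+q\}\times\Z_M$ satisfies
\begin{equation}\label{eq:few}
|Z|<2M/|T|\le(1-c)M .
\end{equation}
By \eqref{eq:polar}, the nonempty sets among
\[
L_\theta=\{\lambda\in V\setminus Z: b_\lambda=\theta a_\lambda\},\qquad|\theta|=1,
\]
partition $V\setminus Z$. Since $q\in T-T$, the set $V$ lies in a translate of $\Lambda$. The coefficients of $y-\theta x\neq0$ vanish on $Z\cup L_\theta$, so $|L_\theta|<M-|Z|$.

Let $H$ be the symmetric matrix indexed by $V$ with entry $1/|P|$ at each pair $\{(k,\ell),(k+q,\ell+p)\}$, $\ell\in\Z_M$, $p\in P$, and zeros elsewhere. Its rows sum to $1$. Its off-diagonal blocks are circulant, so its eigenvalues are $\pm|P|^{-1}|\sum_{p\in P}\omega^{jp}|$, $j\in\Z_M$. On the orthogonal complement of the constant vectors they are all at most $c$. Thus, for every $L\subset V$,
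\begin{align*}
\sum_{\lambda\in L,\ \mu\in V\setminus L}H_{\lambda\mu}
&=\langle(I-H)\mathbf{1}_L,\mathbf{1}_L\rangle\\
&\ge(1-c)\,|L|\,\frac{2M-|L|}{2M}.
\end{align*}
By the last identity in \eqref{eq:polar}, $H_{\lambda\mu}=0$ when $\lambda$ and $\mu$ belong to different sets $L_\theta$. So for $L=L_\theta$, only $\mu\in Z$ contributes to the left side. Summing over $\theta$, we obtain
\[
|Z|\ge(1-c)\,\frac{(2M-|Z|)(M+|Z|)}{2M}\ge(1-c)M,
\]
where the last step uses $|Z|\le M$. This contradicts \eqref{eq:few}.
\end{proof}

For an integer $C\le M$, the choice $|T|=C$, $Q=\{q\}$, with $P$ a minimizer in \eqref{eq:beta}, gives exactly $CM(1+3\beta(M,C))$ measurements.

\begin{remark}
Theorem~II.2 of \cite{S} is stated for all product sets $\Lambda=T\times F$ with $|\Lambda|>CM$, and for sets $Q\subset T-T$ and $P\subset F-F$ of small bias, understood to be nonempty. Theorem~\ref{thm:polar} contains its case $F=\Z_M$, the only one used there for the Main Theorem.

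We make no claim for general $F$, and the argument of \cite{S} does not cover that case either. It requires a component with $M$ vertices in the graph on $\Lambda$ that joins points differing by an element of $Q\times P$. To see that there need not be one, let $M$ be large and $n=\lceil\sqrt{CM}\rceil$. Take for $P=Q$ a random set of size $O(\log M)$ and small bias, as in \cite{BCM}; with high probability it misses $\{-n,\dots,n\}$. Then $T=F=\{0,\dots,n\}\cup Q$ meets the hypotheses. But at most $2|Q|^2$ ordered pairs in $T$ differ by an element of $Q$, so the graph has only $O(\log^4M)$ edges.
\end{remark}

\section{Discussion}\label{sec:discussion}

In the polarization method, a vanishing frame coefficient interrupts the propagation of phases. Full spark and expansion are there to control such zeros, and expansion is the source of the logarithmic factor. Equation \eqref{eq:linear} is an identity between polynomials, so vanishing samples do not affect it. This is why the proof in Section~\ref{sec:four} is both shorter and more economical.

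We have only considered exact data. It would be useful to know how the conditioning of \eqref{eq:linear} depends on $M$ and $r$, and how much a few additional windows improve it. Our construction also leaves open whether a single window with $O(M)$ time-frequency shifts can determine every signal.

\end{document}
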